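# The number of weighted games with $t$ equivalence classes of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voters of a weighted voting system fall into types according to their influence. We give an asymptotic formula for the number of non-isomorphic weighted games with $n$ players of exactly $t$ types. It holds as $n\to\infty$, uniformly for all $2\le t\le n$. For fixed $t$ the number is asymptotic to a constant times $n^{t^2+t-1}$. The constant is a convergent series of integrals, which we evaluate for $t=2$ and $t=3$. The proof also gives the asymptotic number of threshold functions on the grid $\{0,\dots,k-1\}^t$ for $k,t\ge 2$ and $k^t\to\infty$.

**Keywords:** weighted games, simple games, threshold functions, voting theory, random matrices.

## 1 Introduction

A committee that decides by yes–no votes is modelled by a simple game. Many rules used in practice are weighted: a proposal passes if the total weight of its supporters reaches a quota. Players who can replace each other in every coalition are called equivalent, and it is natural to count games by the number $n$ of players and the number $t$ of equivalence classes.

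For $t=2$, Kurz and Samaniego [11] enumerated all simple games, and the complete ones are enumerated in [5], see also [12]. The note [11] closes by asking for ways to determine at least orders of magnitude when there are more classes. For weighted games, polynomial upper bounds for fixed $t$ are given in [4].

Here we solve the asymptotic enumeration problem for weighted games for every number of classes. Let $WG(n,t)$ be the number of non-isomorphic weighted games with $n$ players and exactly $t$ classes. We prove that, as $n\to\infty$ and uniformly for $2\le t\le n$,
$$
WG(n,t)\sim\theta_t\,\frac{2^{1-t}}{(t!)^2}\sum_{\substack{n_1+\dots+n_t=n\\ n_1,\dots,n_t\ge1}}\ \prod_{i=1}^t(n_i+1)^t. \tag{1}
$$
The positive constants $\theta_t$ are given in Definition 5. They satisfy $\theta_2=1/\zeta(2)$, $\theta_3=7/(9\zeta(2)\zeta(3))$, and $\theta_t\to1$. In particular,
$$
WG(n,2)\sim\frac{n^5}{40\pi^2},\qquad WG(n,3)\sim\frac{7\,n^{11}}{11!\,\pi^2\zeta(3)},\qquad WG(n,n)\sim\frac{2^{n^2-n+1}}{(n!)^2}.
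$$

The underlying problem is to count threshold functions on a box of lattice points. In the plane this count is known [1, 10], so the case $t=2$ of (1) needs little that is new. We are not aware of an earlier asymptotic formula in any fixed dimension $t\ge3$.

For the Boolean cube, Zuev [19] determined the logarithm of the count asymptotically, using a theorem of Odlyzko [15] on the span of random $\pm1$ vectors. Kahn, Komlós and Szemerédi [9] determined the count up to a factor $2^{O(t)}$. For logarithmic asymptotics on larger grids see [8]. An asymptotic formula for the Boolean cube has been announced by Irmatov [7], so we claim no priority for that case. Our proof does not use [7]. In growing dimension it covers all boxes, with no restriction on the sizes or ratios of their sides.

The main step is to show that in high dimension the hyperplane through $t$ random points of a box almost never contains a further point of the box. We first prove that such a point would have barycentric coordinates with small numerators and denominators. This leaves few enough candidates for a union bound. To control the denominators we adapt the "watch list" argument for prime divisors from Nguyen and Paquette [13] and Nguyen and Wood [14].

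Section 2 fixes the notation. In Section 3 we pass from games to hyperplanes spanned by a box. Sections 4 and 5 treat fixed and growing $t$, and Section 6 contains the enumeration results.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players.

**Definition 1.** A *simple game* is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. It is *weighted* if there are weights $w_1,\dots,w_n\ge0$ and a quota $\gamma$ such that $v(S)=1$ iff $\sum_{i\in S}w_i\ge\gamma$. Two games are *isomorphic* if they differ by a relabeling of the players.

**Definition 2.** Players $i$ and $j$ are *equivalent* if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.

If $N_1,\dots,N_t$ are the equivalence classes, then $v(S)$ depends only on the vector $m^S=(|S\cap N_1|,\dots,|S\cap N_t|)$. As in [11], we regard $v$ as a function of this vector.

**Definition 3.** A *box* of dimension $t$ is a set $B=\prod_{i=1}^t\{0,\dots,k_i-1\}$ with integer *sides* $k_i\ge2$. A map $f\colon B\to\{0,1\}$ is a *threshold function* if there are $w\in\mathbb R^t$ and $\gamma\in\mathbb R$ such that $f(x)=1$ iff $w\cdot x\ge\gamma$. The number of threshold functions on $B$ is denoted by $T(B)$.

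**Example 1.** The game with weights $2,2,1,1,1$ and quota $4$ has the classes $\{1,2\}$ and $\{3,4,5\}$. It corresponds to the threshold function on $\{0,1,2\}\times\{0,1,2,3\}$ given by $2x_1+x_2\ge4$.

For a finite point set $A$, let $\beta(A)$ be the number of affine bases of its affine hull $\operatorname{aff}A$ that are contained in $A$. Let
$$
\mu(A)=\Big|\sum_{S\subseteq A,\ \operatorname{aff}S=\operatorname{aff}A}(-1)^{|S|}\Big|
$$
be the absolute value of the Möbius invariant of the lattice of flats of $A$. Both numbers are invariant under affine bijections. By the broken circuit theorem, see [16], we have $1\le\mu(A)\le\beta(A)$.

**Definition 4.** Choose $t$ points independently and uniformly from a box $B$ of dimension $t$, and let $A$ be the set of points of $B$ in their affine hull. We write $\theta(B)$ for the expectation of the quantity that equals $\mu(A)/\beta(A)$ if the chosen points are affinely independent, and $0$ otherwise.

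Thus $0\le\theta(B)\le1$.

## 3 From weighted games with $t$ equivalence classes to hyperplanes

We first express $T(B)$ through $\theta(B)$.

**Lemma 1.** *For every box $B$ of dimension $t\ge1$ we have*
$$
T(B)=\frac{2|B|^t}{t!}\big(\theta(B)+\varepsilon\big)\quad\text{with}\quad 0\le\varepsilon\le\frac{2t^2}{|B|^2}.
$$
*In particular, $T(B)\le3|B|^t/t!$.*

*Proof.* Threshold functions correspond to the regions of the arrangement of the hyperplanes $\{(w,\gamma): w\cdot x=\gamma\}$, $x\in B$, in $\mathbb R^{t+1}$. Its flats correspond to the sets $A=B\cap\operatorname{aff}S$ with $S\subseteq B$, where $A$ has rank $\dim A+1$. Let $W_r$ be the sum of $\mu(A)$ over the flats of rank $r$.

By Zaslavsky's theorem [18], the number of regions is $W_0+\dots+W_{t+1}$. The Möbius function alternates in sign and sums to zero, so $\sum_r(-1)^rW_r=0$. Hence
$$
T(B)=2(W_t+W_{t-2}+W_{t-4}+\cdots).
$$
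A flat $A$ of rank $t$ is spanned by exactly $t!\,\beta(A)$ ordered $t$-tuples of points, so that
$$
W_t=\theta(B)\,|B|^t/t!. \tag{2}
$$
From $\mu\le\beta$ we get $W_r\le|B|^r/r!$. Since $|B|\ge2^t\ge2t$, the sum $W_{t-2}+W_{t-4}+\cdots$ is at most $2t^2|B|^{t-2}/t!$, and $\varepsilon\le1/2$. ∎

**Example 2.** The cube $\{0,1\}^3$ spans twelve planes with four points and $\mu=3$, and eight planes with three points and $\mu=1$. So $W_3=44$ and $W_1=8$, which gives the familiar $104$ threshold functions.

For a vector $\overline n=(n_1,\dots,n_t)$ of positive integers with sum $n$, let $B(\overline n)$ be the box with sides $n_i+1$. Split $N$ into consecutive blocks of sizes $n_1,\dots,n_t$. Let $G(\overline n)$ be the number of weighted games on $N$ whose equivalence classes are exactly these blocks.

**Lemma 2.** *For $2\le t\le n$ we have $WG(n,t)=\frac1{t!}\sum_{\overline n}G(\overline n)$. With $B=B(\overline n)$ and an absolute implied constant,*
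$$
G(\overline n)=\frac{2^{1-t}|B|^t}{t!}\Big(\theta(B)+O(n^{-1/3})\Big).
$$

*Proof.* The representations $(w,\gamma)$ of a weighted game form a convex set. Averaging therefore gives a representation that is invariant under all automorphisms of the game. Swapping two equivalent players is an automorphism, and players of equal weight are equivalent. So in this representation two players have the same weight iff they are equivalent, and every automorphism maps each class to itself. The $t!$ orderings of the classes thus give $t!$ different pairs consisting of a vector $\overline n$ and a game counted by $G(\overline n)$. This proves the first statement.

Call a threshold function on $B$ *degenerate* if it has a representation with $w_i=0$ for some $i$, or with $w_i=w_j$ for some $i\ne j$. Such a function comes from a threshold function on a box of dimension $t-1$, obtained by deleting $x_i$ or by replacing $x_i,x_j$ with $x_i+x_j$. This box has at most $\frac34|B|$ points. By Lemma 1, the number $D$ of degenerate functions satisfies
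$$
D\le 3t^2\,\frac{(3|B|/4)^{t-1}}{(t-1)!}=\frac{2^{1-t}|B|^t}{t!}\cdot\frac{3t^3(3/2)^{t-1}}{|B|}.
$$

All but at most $D$ threshold functions depend on every variable. For these, the signs of the weights are determined by the function. The reflections $x_i\mapsto n_i-x_i$ show that exactly a fraction $2^{-t}$ of them are non-decreasing.

Every game counted by $G(\overline n)$ gives a non-decreasing threshold function on $B$. Conversely, a non-degenerate non-decreasing threshold function $f$ defines the weighted game $v(S)=f(m^S)$. Its classes are the blocks, since otherwise the invariant representation would make $f$ degenerate. Hence $|G(\overline n)-2^{-t}T(B)|\le2D$.

Finally, $|B|\ge\max\{2^t,n\}\ge2^{2t/3}n^{1/3}$ and $2^{2/3}>3/2$. The second statement now follows from Lemma 1. ∎

## 4 A fixed number of equivalence classes

In this section $t\ge2$ is fixed, $d=t-1$, and the sides satisfy $k_1\le\dots\le k_t$ with $k_1\to\infty$.

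Let $x^0,\dots,x^d$ be independent uniform points of $B$. Let $u^0,\dots,u^d\in[0,1]^t$ be the rescaled points, with $u^j_i=x^j_i/(k_i-1)$. Let $M$ be the $t\times d$ matrix with columns $x^j-x^0$, and let $L(M)\subseteq\mathbb Z^d$ be the group generated by its rows.

For a sublattice $L\subseteq\mathbb Z^d$ of finite index we set
$$
\kappa(L)=\frac{[\mathbb Z^d:L]^{-t}}{\zeta(2)\zeta(3)\cdots\zeta(t)}.
$$
Counting Hermite normal forms gives the classical identity $\sum_L[\mathbb Z^d:L]^{-t}=\zeta(t)\zeta(t-1)\cdots\zeta(t-d+1)$. So $\sum_L\kappa(L)=1$.

**Lemma 3.** *For each $L$ of finite index, $\mathbb P(L(M)=L)\to\kappa(L)$. Conditioned on this event, $u^0,\dots,u^d$ converge in distribution to independent uniform points of $[0,1]^t$.*

*Proof.* We first show that large primes can be neglected. The rows of $M$ are independent. Row $i$ lies in a given proper subspace of $\mathbb F_p^d$ with probability at most $1/p+1/k_i$, and in a given proper subspace of $\mathbb Q^d$ with probability at most $1/k_i$. In particular, the first $d$ rows are linearly independent over $\mathbb Q$ with probability $1-o(1)$.

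Say that a row *fails* at $p$ if the span of the preceding rows modulo $p$ is proper and contains it. If the $d+1$ rows do not span $\mathbb F_p^d$, then two rows $i<j$ fail at $p$.

For $p\le k_i$ this has probability at most $4/p^2$. For $p>k_i$, fix a non-zero $i\times i$ minor of the first $i$ rows. It is divisible by $p$ and has absolute value at most $d!\,k_i^d$. Once $k_1>d!$, this leaves at most $d$ primes $p>k_i$, and they are determined by the first $i$ rows. Row $j$ fails at each of them with probability at most $2/k_1$. So for every fixed integer $y$,
$$
\mathbb P\big(\text{the rows do not span }\mathbb F_p^d\text{ for some prime }p>y\big)\le4t^2/y+o(1). \tag{3}
$$

Now let $\ell=[\mathbb Z^d:L]$ and $y\ge\ell$. Let $E$ be the event that all rows lie in $L$ and generate $L/pL$ for every prime $p\le y$. It depends only on $M$ modulo $\ell\prod_{p\le y}p$. This residue and the rescaled points are asymptotically uniform and independent. Hence $E$ is asymptotically independent of the rescaled points, and
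$$
\mathbb P(E)\to\ell^{-t}\prod_{p\le y}\ \prod_{j=2}^t(1-p^{-j}).
$$
The event $E$ contains $\{L(M)=L\}$, and the difference is contained in the event in (3). Letting $y\to\infty$ finishes the proof. ∎

**Definition 5.** Let $L^*=\{\lambda\in\mathbb R^d:\lambda\cdot z\in\mathbb Z\text{ for all }z\in L\}$ be the dual lattice of $L$. For $u=(u^0,\dots,u^d)$ let
$$
A(L,u)=\Big\{\lambda\in L^*:\ u^0+\sum_{j=1}^d\lambda_j(u^j-u^0)\in[0,1]^t\Big\}.
$$
This set is finite for almost all $u$. Summing over the sublattices $L\subseteq\mathbb Z^d$ of finite index, we set
$$
\theta_t=\sum_L\kappa(L)\int_{([0,1]^t)^t}\frac{\mu(A(L,u))}{\beta(A(L,u))}\,du .
$$

The integrand lies in $(0,1]$ almost everywhere, so $0<\theta_t\le1$.

**Proposition 1.** *For fixed $t\ge2$ we have $\theta(B)\to\theta_t$ as all sides of $B$ tend to infinity. Moreover,*
$$
\theta_2=\frac1{\zeta(2)}\qquad\text{and}\qquad\theta_3=\frac7{9\,\zeta(2)\zeta(3)}.
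$$

*Proof.* If $L(M)=L$ has finite index, then $\lambda\mapsto x^0+M\lambda$ is an affine bijection from $A(L,u)$ onto $B\cap\operatorname{aff}\{x^0,\dots,x^d\}$.

The set $A(L,u)$ is locally constant in $u$, unless the $u^j$ are affinely dependent or one of the countably many points $u^0+\sum_j\lambda_j(u^j-u^0)$ with $\lambda\in L^*$ lies on the boundary of the cube. These exceptions form a null set. So Lemma 3 and $\sum_L\kappa(L)=1$ give $\theta(B)\to\theta_t$.

For $t=2$, a line with $m$ points has $\mu=m-1$. So $W_2$ counts the unordered pairs of points with primitive difference. By (2), $\theta(B)=\mathbb P(L(M)=\mathbb Z)\to1/\zeta(2)$.

Let $t=3$ and order $B$ lexicographically. Let $A$ be a flat of rank $3$. For $x\in A$, let $\ell(x)$ be the number of lines joining $x$ to smaller points of $A$. The Möbius recursion, with $g$ running over the lines spanned by $A$, gives
$$
\mu(A)=\sum_{g}(|g\cap A|-1)-|A|+1=\sum_{x\in A,\ x\ne\min A}(\ell(x)-1).
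$$
By convexity, $\ell(x)$ is the number of primitive vectors in $C=\{x'-x: x'\in A,\ x'<x\}$. The lexicographically negative vectors form a convex cone that contains no line. So these primitive vectors are linearly ordered by angle, and $\ell(x)-1$ is the number of consecutive pairs.

We claim that $a,b\in C$ form a consecutive pair iff they are a basis of the lattice of integer vectors parallel to $A$ and $x+a+b\notin B$.

If they are consecutive, then the triangle with vertices $0,a,b$ contains no further lattice point, so they are a basis. Also $a+b\notin C$, which means $x+a+b\notin B$. Conversely, if $a,b$ is a basis, every lattice vector strictly between them is $c=ia+jb$ with integers $i,j\ge1$. Since
$$
a+b=\frac{c+(j-1)a+(i-1)b}{i+j-1},
$$
$c\in C$ would force $x+a+b\in B$. This proves the claim.

Summing over all $A$ and $x$, we obtain
$$
\frac{2W_3}{|B|^3}=\mathbb P\big(L(M)=\mathbb Z^2,\ x^1<x^0,\ x^2<x^0,\ x^1+x^2-x^0\notin B\big).
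$$
For independent uniform points of the cube, $u^0$ has the largest first coordinate with probability $1/3$. The probability that in addition $u^1_1+u^2_1-u^0_1\in[0,1]$ is $1/6$. Each of the other two coordinates of $u^1+u^2-u^0$ lies in $[0,1]$ with probability $2/3$. By Lemma 3 and (2),
$$
\theta_3=\frac3{\zeta(2)\zeta(3)}\Big(\frac13-\frac16\cdot\frac49\Big)=\frac7{9\,\zeta(2)\zeta(3)}.\qquad∎
$$

## 5 A growing number of equivalence classes

Our next aim is to show that $\theta(B)\to1$ as $t\to\infty$. All estimates in this section are uniform in the sides of $B$, and "with high probability" means with probability $1-o(1)$ as $t\to\infty$.

Let $\|\alpha\|$ be the distance from $\alpha\in\mathbb R$ to the nearest integer. In the spirit of Halász [6], for an integer $q\ge2$ and an integer vector $a$ we set
$$
\rho_q(a)=\frac1q\sum_{m=0}^{q-1}\exp\Big(-\sum_j\|ma_j/q\|^2\Big).
$$
Parts (a) and (b) of the next lemma are standard, with (b) going back to [15]. Part (c) is what allows the sides to be arbitrarily long.

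**Lemma 4.** *Let $\xi$ be a vector with independent entries uniform on $\{0,\dots,k-1\}$, where $k\ge2$. Let $a$ be an integer vector of the same length, and let $r\in\mathbb Z$.*

*(a) We have $\mathbb P(\xi\cdot a\equiv r\bmod q)\le\rho_q(a)$. If at least $s\ge1$ entries of $a$ are coprime to $q$, then this probability is also at most $1/q+1/k$, and $\rho_q(a)\le1/q+2/\sqrt s$.*

*(b) Modulo a prime $p$, the vector $\xi$ lies in a given subspace of codimension $c$ with probability at most $\min\{2/3,\,1/p+1/k\}^c$.*

*(c) If $a$ has an odd entry, then $\mathbb P(\xi\cdot a=r)\le\frac4k\rho_q(a)$.*

*Proof.* (a) Pairing consecutive values of $\xi_j$ gives
$$
\big|\mathbb E\,e^{2\pi i\alpha\xi_j}\big|\le\tfrac13+\tfrac23|\cos\pi\alpha|\le1-\tfrac83\|\alpha\|^2\le e^{-\|\alpha\|^2}.
$$
The first bound follows by Fourier inversion. It remains true if the entries have different values of $k\ge2$. The second bound holds because each residue of $\xi_j$ has probability at most $\lceil k/q\rceil/k$. For the third, Hölder's inequality gives
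$$
\rho_q(a)\le\frac1q\sum_me^{-s\|m/q\|^2}\le\frac1q+\sqrt{\frac\pi s}.
$$

(b) On the subspace, some $c$ coordinates are determined by the others. Each of them has the required residue with probability at most $\lceil k/p\rceil/k$.

(c) Let $h$ be the power of two with $k/4<h\le k/2$, possibly $h=1$. Write $\xi=\xi'+h\xi''$ with $0\le\xi'_j<h$. The equation $\xi\cdot a=r$ forces $\xi'\cdot a\equiv r\bmod h$. As $a$ has an odd entry, this has probability at most $\lceil k/h\rceil/k\le4/k$.

Given $\xi'$, the entries of $\xi''$ are independent, and each is uniform on at least two consecutive integers. The equation prescribes $\xi''\cdot a$, which by (a) has conditional probability at most $\rho_q(a)$. ∎

We also need that few vectors have a large value of $\rho_p$. Counting results of this kind appear in [2, 3]. The following version has a short direct proof.

**Lemma 5.** *Let $t$ be sufficiently large, let $p$ be a prime, and let $4/p<\rho\le10^{-3}$ with $\ln p\cdot\ln(1/\rho)\le t^{0.9}$. Then at most $(50\rho)^{-t}$ vectors $a\in\mathbb F_p^t$ satisfy $\rho_p(a)\ge\rho$.*

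*Proof.* Let $\ell=1000$ and $\eta=1/(40\ell^2)$. For such a vector put $r_j=\rho_p(a_1,\dots,a_j)$, so that $1=r_0\ge r_1\ge\dots\ge r_t\ge\rho$. Define
$$
\nu_j(m)=\frac1{p\,r_{j-1}}\exp\Big(-\sum_{i<j}\|ma_i/p\|^2\Big),\qquad
D_j=\Big\{x\in\mathbb F_p:\sum_m\nu_j(m)\|mx/p\|^2\le\eta\Big\}.
$$
Then $\nu_j$ is a probability distribution on $\mathbb F_p$ with values at most $1/(p\rho)$. Both $\nu_j$ and $D_j$ depend only on $a_1,\dots,a_{j-1}$.

Let $x$ be a sum of $\ell$ elements of $D_j$. Minkowski's inequality gives $\sum_m\nu_j(m)\|mx/p\|^2\le1/40$, and so
$$
\sum_m\nu_j(m)\cos(2\pi mx/p)\ge1-2\pi^2/40>1/2.
$$
By Parseval's identity, the squared absolute values of the Fourier coefficients of $\nu_j$ sum to $p\sum_m\nu_j(m)^2\le1/\rho$. So there are at most $4/\rho<p$ such sums $x$. The Cauchy–Davenport theorem now gives
$$
|D_j|\le1+\frac4{\ell\rho}\le\frac1{200\rho}.
$$

If $a_j\notin D_j$, then
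$$
\frac{r_j}{r_{j-1}}=\sum_m\nu_j(m)e^{-\|ma_j/p\|^2}\le1-\frac\eta2 .
$$
This can happen for at most $(2/\eta)\ln(1/\rho)$ indices $j$. Choosing first the set of these indices and then the entries one after another, we obtain at most
$$
2^t\,p^{(2/\eta)\ln(1/\rho)}\,(200\rho)^{-t}\le(50\rho)^{-t}
$$
vectors. ∎

From now on let $k_1\le\dots\le k_t$. Let $X$ be the $t\times t$ matrix whose columns are independent uniform points of $B$. Its rows $X_1,\dots,X_t$ are independent, and $X_i$ is distributed as $\xi$ in Lemma 4 with $k=k_i$. We add the row $X_0=(1,\dots,1)$.

For matrices with independent, identically distributed entries, Nguyen and Wood [14] prove much more than the next lemma. Their theorem does not cover our matrix, so we give a proof. Step 4 follows their watch list argument.

**Lemma 6.** *With high probability, $X_0,\dots,X_t$ generate a sublattice of $\mathbb Z^t$ of finite index $I\le\exp(t^{1/4})$.*

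*Proof.* With a small absolute constant $\delta>0$ we set
$$
b=\lceil20\ln t\rceil,\qquad s=\lfloor\delta t\rfloor,\qquad y=t^{1/5},\qquad z=\exp(t^{3/4}).
$$
An index $1\le i\le t$ is *early* if $i\le t-b$, and *late* otherwise. A *kernel vector* modulo $p$ is a non-zero $a\in\mathbb F_p^t$ that is orthogonal to $X_1,\dots,X_{t-b}$.

**Step 1.** *With high probability, every kernel vector modulo every prime has more than $s$ non-zero entries.*

Fix a set of $s$ columns and restrict the rows to it. Let $h=\lfloor t/3\rfloor$. If $h$ rows do not span $\mathbb F_p^s$, then at least $h-s$ of them lie in the proper subspace spanned by their predecessors. This has probability at most $\binom hs\alpha^{h-s}$, provided each row lies in any given proper subspace with probability at most $\alpha$.

Apply this to $X_1,\dots,X_h$ with $p=2$ and $\alpha=2/3$. Outside the exceptional event, these rows have a non-zero $s\times s$ minor. Its absolute value is at most $(tk_h)^t$, so it has at most $t\log_2(tk_h)$ prime divisors. Modulo all other primes the $s$ columns are linearly independent.

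For each prime divisor $p$, apply the same bound to $X_{h+1},\dots,X_{2h}$ with $\alpha_p=\min\{2/3,\,1/p+1/k_h\}$. Summing over these primes,
$$
\sum_p\alpha_p^2\le\sum_p\frac2{p^2}+\frac{2t\log_2(tk_h)}{k_h^2}=O(t\ln t).
$$
So the probability that some $s$ columns are dependent modulo some prime is
$$
O(t\ln t)\binom ts^2(2/3)^{h-s}.
$$
This is $o(1)$ if $\delta$ is small enough.

**Step 2.** *With high probability, $\rho_p(a)\le\max\{5/p,\,t^{-3}\}$ for every prime $y<p\le z$ and every kernel vector $a$ modulo $p$.*

By Step 1 and Lemma 4(a), we only need to consider vectors with $\rho_p(a)\le10^{-3}$. Split those that violate the bound into $O(\ln t)$ ranges $\rho\le\rho_p(a)<2\rho$, where $\max\{5/p,t^{-3}\}\le\rho\le10^{-3}$. By Lemmas 4(a) and 5, a range contains a kernel vector with probability at most
$$
(50\rho)^{-t}(2\rho)^{t-b}\le25^{-t}t^{3b}.
$$
The sum over all ranges and all $p\le z$ is $o(1)$.

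Let $\mathcal G$ be the event that the conclusions of Steps 1 and 2 hold. It depends only on the early rows.

**Step 3.** *With high probability, $X_0,\dots,X_{t-1}$ are linearly independent over $\mathbb Q$, and the primes $p\le y$ contribute a factor of at most $\exp(t^{1/4})$ to $I$.*

For $0\le i\le t-1$, let $K_i$ be the group of integer vectors orthogonal to $X_0,\dots,X_{i-1}$. It is a direct summand of $\mathbb Z^t$ of rank at least $t-i$. Let $g_i\ge0$ generate the group $\{X_i\cdot a:a\in K_i\}$, so that $g_0=1$.

If all $g_i$ are non-zero, choose $a^i\in K_i$ with $X_i\cdot a^i=g_i$. These vectors form a basis of $\mathbb Z^t$, and the matrix $(X_i\cdot a^j)$ is triangular. So $|\det(X_0,\dots,X_{t-1})|=\prod_ig_i$, and $I$ divides this product.

Let $p\le y$. For early $i$, Lemma 4(b) gives $\mathbb P(p\mid g_i)\le(2/3)^b\le t^{-8}$.

For late $i\le t-1$, condition on the preceding rows and pick a primitive vector $a\in K_i$. On $\mathcal G$, more than $s$ of its entries are coprime to $p$. Let $q$ be the least power of $p$ with $q\ge t$. By Lemma 4(a), $q\mid g_i$ has conditional probability $O(t^{-1/2})$.

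The sum of all these probabilities is $O(yt^{-7}+ybt^{-1/2})=o(1)$. If none of these divisibilities occurs, then all $g_i$ are non-zero. Moreover, the primes $p\le y$ then contribute at most $t^{by}\le\exp(t^{1/4})$ to their product.

**Step 4.** *With high probability, no prime $p>y$ divides $I$.*

Let $F(i,p)$ be the event that the span of $X_0,\dots,X_{i-1}$ modulo $p$ is proper and contains $X_i$, and that $\mathcal G$ holds in case $i$ is late. Put $\omega_i=1/t$ for early $i$ and $\omega_i=1$ for late $i$, so that $\sum_i\omega_i\le b+1$. Put $\varepsilon_p=t^{-3}$ for $p\le z$ and $\varepsilon_p=2/\sqrt s$ for $p>z$. Then, for $p>y$,
$$
\mathbb P\big(F(i,p)\mid X_1,\dots,X_{i-1}\big)\le\omega_i\Big(\frac5p+\min\Big\{\frac1{k_i},\varepsilon_p\Big\}\Big). \tag{4}
$$
For late $i$ this follows from $\mathcal G$ and Lemma 4(a), applied to a non-zero vector orthogonal to the span. For early $i$ the span has codimension at least $b$, and Lemma 4(b) gives the smaller bound $t^{-4}(1/p+1/k_i)$.

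For $1\le i\le t-1$, let $\Delta_i$ be a non-zero $(i+1)\times(i+1)$ minor of the rows $X_0,\dots,X_i$, chosen as a function of these rows. If there is none, put $\Delta_i=1$. In either case $|\Delta_i|\le(tk_i)^t$.

Suppose that $\mathcal G$ and the conclusion of Step 3 hold, and that a prime $p>y$ divides $I$. Then the $t+1$ rows span a space of dimension at most $t-1$ modulo $p$. So $F(i,p)$ and $F(j,p)$ hold for some $1\le i<j\le t$, and $p$ divides both $\Delta_i$ and $\Delta_{j-1}$. There are two cases.

First let $p\le\max\{k_i,t^3\}$. By (4), the two events hold together with probability at most $36\,\omega_i\omega_j/p^2$. The sum over $i$, $j$, and these primes is $O(b^2/y)=o(1)$.

Otherwise $p$ lies in the set $\mathcal P_j$ of primes that divide $\Delta_{j-1}$ and, for some $i<j$, divide $\Delta_i$ and exceed $\max\{k_i,t^3\}$. This set is determined by $X_1,\dots,X_{j-1}$. Each $\Delta_i$ has at most $2t$ prime divisors of this size, so $|\mathcal P_j|\le2t^2$. Since $|\Delta_{j-1}|\le(tk_j)^t$, at most $t^{1/4}\ln(tk_j)$ members of $\mathcal P_j$ exceed $z$.

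By (4), the probability that $F(j,p)$ holds for some $p\in\mathcal P_j$ is at most
$$
\omega_j\Big(\frac{12}t+t^{1/4}\ln(tk_j)\min\Big\{\frac1{k_j},\frac2{\sqrt s}\Big\}\Big)=O\big(\omega_j\,t^{-1/4}\ln t\big).
$$
For the last estimate, distinguish $k_j\le t$ from $k_j>t$. The sum over $j$ is $o(1)$.

Steps 3 and 4 together prove the lemma. ∎

To bound numerators we use a theorem of Rudelson and Vershynin [17, Theorem 1.1]. Let a $t\times t$ matrix have independent entries with mean $0$, variance $1$, and fourth moments at most $C$. For every $\delta>0$ there are $\varepsilon>0$ and $t_0$, depending only on $\delta$ and $C$, such that for $t\ge t_0$ its least singular value exceeds $\varepsilon t^{-1/2}$ with probability at least $1-\delta$.

**Proposition 2.** *As $t\to\infty$, uniformly over all boxes $B$ of dimension $t$, the following holds with high probability: $t$ independent uniform points of $B$ are affinely independent, and their affine hull contains no other point of $B$. Consequently $\theta(B)\to1$ uniformly, and $\theta_t\to1$.*

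*Proof.* Let $Y$ arise from $X$ by normalizing each entry to mean $0$ and variance $1$. This applies the same affine map to every column, and that map sends $B$ into $[-\sqrt3,\sqrt3]^t$. By the theorem just quoted, with high probability $Y$ is invertible and $Y^{-1}$ has operator norm at most $t$. Then the points are affinely independent. Assume also the conclusion of Lemma 6.

Let $X\lambda$, with $\sum_j\lambda_j=1$, be a further point of $B$. Then $Y\lambda\in[-\sqrt3,\sqrt3]^t$, so $|\lambda_j|\le t^2$ for all $j$. All of $X_0\cdot\lambda,\dots,X_t\cdot\lambda$ are integers, so $I\lambda\in\mathbb Z^t$.

Hence $\lambda=a/q$, where $a$ is a primitive integer vector with at least two non-zero entries, $q=\sum_ja_j\ge1$, and
$$
|a_j|\le R:=\lceil t^2\exp(t^{1/4})\rceil\quad\text{for all }j.
$$
For each vector $a$ with these properties, let $E_a$ be the event that $X_i\cdot a/q\in\{0,\dots,k_i-1\}$ for all $1\le i\le t$. It suffices to show that $\sum_a\mathbb P(E_a)=o(1)$.

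Choose a prime $p$ with $100R<p\le200R$. Distinct vectors $a$ remain distinct modulo $p$, and their non-zero entries are coprime to $p$. A primitive vector has an odd entry, and $E_a$ allows $k_i$ values for $X_i\cdot a$. So Lemma 4(c) gives
$$
\mathbb P(E_a)\le(4\rho_p(a))^t.
$$
We split the vectors into three groups.

(i) The vectors with $\rho_p(a)\le5/p$ contribute at most $(2R+1)^t(20/p)^t\le(3/5)^t$.

(ii) The vectors with $5/p<\rho_p(a)\le10^{-3}$ fall into $O(\ln p)$ ranges $\rho\le\rho_p(a)<2\rho$. Lemma 5 applies, since $(\ln p)^2=O(t^{1/2})$. So each range contributes at most $(50\rho)^{-t}(8\rho)^t=(4/25)^t$.

(iii) By Lemma 4(a), a vector with $\rho_p(a)>10^{-3}$ has a bounded number of non-zero entries. There are $(tR)^{O(1)}=e^{o(t)}$ such vectors. It remains to show that for each of them a row with side $k$ satisfies its condition with probability at most $8/9$.

If some $\lambda_j=a_j/q$ is not an integer, fix all entries of the row except the $j$th. Two consecutive values of this entry cannot both give an integer, so the probability is at most $2/3$.

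Otherwise $\lambda$ is an integer vector with sum $1$ and at least two non-zero entries. So $\lambda_j\ge1$ and $\lambda_l\le-1$ for some $j,l$. Raising entry $j$ and lowering entry $l$ by $\lceil k/2\rceil$ increases the inner product with $\lambda$ by at least $k$. This yields $\lfloor k/2\rfloor^2$ disjoint pairs among the $k^2$ choices for the two entries. At most one member of each pair satisfies the condition, so the probability is at most $1-\lfloor k/2\rfloor^2/k^2\le8/9$.

This proves the first statement. For an affinely independent set $A$ we have $\mu(A)=\beta(A)=1$, so $\theta(B)\to1$ uniformly. Proposition 1 then gives $\theta_t\to1$. ∎

## 6 Enumeration results

We begin with threshold functions.

**Theorem 1.** *Let $B$ range over boxes of dimension $t\ge2$. Then*
$$
T(B)\sim2\theta_t\,\frac{|B|^t}{t!}
$$
*if $t$ is fixed and all sides tend to infinity, and also if $t\to\infty$ with arbitrary sides $k_i\ge2$. In particular, for $k,t\ge2$ and $k^t\to\infty$, the grid $\{0,\dots,k-1\}^t$ has $(2+o(1))\,\theta_t\,k^{t^2}/t!$ threshold functions.*

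*Proof.* Combine Lemma 1 with Proposition 1 or Proposition 2. For the last statement, pass to subsequences on which $t$ is constant or tends to infinity. ∎

For example, the $k\times k\times k$ grid has asymptotically $\frac{7}{27\zeta(2)\zeta(3)}k^9$ threshold functions. We can now prove (1).

**Theorem 2.** *As $n\to\infty$, uniformly for $2\le t\le n$, the number of non-isomorphic weighted games with $n$ players and exactly $t$ equivalence classes is*
$$
WG(n,t)=(1+o(1))\,\theta_t\,\frac{2^{1-t}}{(t!)^2}\sum_{\substack{n_1+\dots+n_t=n\\ n_1,\dots,n_t\ge1}}\ \prod_{i=1}^t(n_i+1)^t .
$$
*For fixed $t\ge2$ this gives*
$$
WG(n,t)\sim\frac{\theta_t\,(t!)^{t-2}}{2^{t-1}\,(t^2+t-1)!}\;n^{t^2+t-1}.
$$

*Proof.* By Lemma 2,
$$
WG(n,t)=\frac{2^{1-t}}{(t!)^2}\sum_{\overline n}|B(\overline n)|^t\Big(\theta(B(\overline n))+O(n^{-1/3})\Big).
$$
To prove uniformity it suffices to consider sequences on which $t$ tends to infinity or is constant. In the first case the statement follows from Proposition 2.

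In the second case, Dirichlet's integral gives
$$
\sum_{\overline n}|B(\overline n)|^t\sim\frac{(t!)^t}{(t^2+t-1)!}\,n^{t^2+t-1}.
$$
The terms with $\min_in_i\le\sqrt n$ contribute $o(n^{t^2+t-1})$. For all other terms, $\theta(B(\overline n))\to\theta_t>0$ uniformly, by Proposition 1. ∎

Inserting $\theta_2$ and $\theta_3$ gives the formulas for $WG(n,2)$ and $WG(n,3)$ stated in the introduction. For $t=n$ the sum has the single term $2^{n^2}$.

For $t=n-j\ge2$ the sum has at most $n^j$ terms, each at most $2^{nt}$. So $WG(n,n-j)/WG(n,n)=O\big((2n^3/2^n)^j\big)$. Since $WG(n,1)=n$, the total number of non-isomorphic weighted games with $n$ players is also asymptotic to $2^{n^2-n+1}/(n!)^2$.

The proof also describes the class sizes of a typical game for fixed $t$. Choose one of the $WG(n,t)$ games uniformly and list its classes in random order. Then $\overline n$ has probability proportional to $G(\overline n)$. So $\overline n/n$ converges to the Dirichlet distribution with all parameters equal to $t+1$. In particular, the class sizes do not concentrate at $n/t$.

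Finally, we have no closed form for $\theta_t$ when $t\ge4$. The evaluation of $\theta_3$ used the fact that a lattice triangle without further lattice points yields a lattice basis, and this fails for tetrahedra. Since $\theta_2\approx0.608$, $\theta_3\approx0.393$, and $\theta_t\to1$, the sequence attains a minimum at some $t\ge3$. We do not know where.

## References

[1] D. M. Acketa and J. Žunić. On the number of linear partitions of the $(m,n)$-grid. *Information Processing Letters*, 38:163–168, 1991.

[2] M. Campos, L. Mattos, R. Morris, and N. Morrison. On the singularity of random symmetric matrices. *Duke Mathematical Journal*, 170:881–907, 2021.

[3] A. Ferber, V. Jain, K. Luh, and W. Samotij. On the counting problem in inverse Littlewood–Offord theory. *Journal of the London Mathematical Society*, 103:1333–1362, 2021.

[4] J. Freixas and S. Kurz. On minimum integer representations of weighted games. *Mathematical Social Sciences*, 67:9–22, 2014.

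[5] J. Freixas, X. Molinero, and S. Roura. A Fibonacci sequence for linear structures with two types of components. arXiv:0907.3853, 2009.

[6] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

[7] A. A. Irmatov. Asymptotics of the number of threshold functions and the singularity probability of random $\{\pm1\}$-matrices. *Doklady Mathematics*, 101:247–249, 2020. See also arXiv:2004.03400.

[8] A. A. Irmatov and Ž. D. Kovijanić. On the asymptotics of the logarithm of the number of threshold functions in $K$-valued logic. *Discrete Mathematics and Applications*, 8, 1998.

[9] J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random $\pm1$-matrix is singular. *Journal of the American Mathematical Society*, 8:223–240, 1995.

[10] J. Koplowitz, M. Lindenbaum, and A. Bruckstein. The number of digital straight lines on an $N\times N$ grid. *IEEE Transactions on Information Theory*, 36:192–197, 1990.

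[11] S. Kurz and D. Samaniego. A note on simple games with two equivalence classes of players. arXiv:2112.00307, 2021.

[12] S. Kurz and N. Tautenhahn. On Dedekind's problem for complete simple games. *International Journal of Game Theory*, 42:411–437, 2013.

[13] H. H. Nguyen and E. Paquette. Surjectivity of near-square random matrices. *Combinatorics, Probability and Computing*, 29:267–292, 2020.

[14] H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Inventiones Mathematicae*, 228:1–76, 2022.

[15] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

[16] G.-C. Rota. On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:340–368, 1964.

[17] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218:600–633, 2008.

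[18] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, 154, 1975.

[19] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 39:512–513, 1989.
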